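# A SHORT PROOF OF COMINETTI'S CHAIN RULE FOR PSEUDO-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cominetti's formulas for the second order pseudo-derivative (Mosco epi-derivative) of a convex function composed with a $\mathcal C^2$ mapping between reflexive Banach spaces. We keep his regularity condition, his pointwise second order hypothesis on the convex function, and the weak continuity of the quadratic term of the mapping. His Lipschitz hypothesis is weakened to the existence of a subgradient. Apart from elementary calculus and weak compactness, the proof uses only the theorems of Baire and Hahn–Banach.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C30.

*Key words and phrases.* Pseudo-derivative, parabolic derivative, Mosco convergence, convex composite function, regularity condition.

## 1. INTRODUCTION

Many optimization problems amount to minimizing a function $f=g\circ F$, with $F$ smooth and $g$ convex and extended real valued. Rockafellar [12] showed that in finite dimensions such a function is twice epi-differentiable when $g$ is piecewise linear-quadratic and a constraint qualification holds. He also related its second derivative by duality to the parabolic derivative of Ben-Tal and Zowe [1]. Cominetti [4, Theorem 4.4] extended both results to reflexive Banach spaces, for convex functions whose second order quotients have, in the relevant directions, equal and finite Mosco and pointwise limits. This is the theorem proved here.

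The proof in [4] has several layers. The parabolic derivative of $g$ is computed by conjugation, using a minimax theorem and Mosco's theorem on the continuity of conjugacy. A first order chain rule and a parabolic one are then proved separately from Robinson's stability theorem [11]. Finally, Fenchel's duality theorem is applied to the parabolic derivative, which requires checking a qualification condition on its domain.

Later work includes that of Ioffe [6] and Levy [7], and the account in [13, Chapter 13]. The simplest treatments we know are those of Mohammadi, Mordukhovich and Sarabi [8, 9] and of Mohammadi and Sarabi [10]. These use a weaker qualification condition, and [8, 10] cover outer functions that are not covered here. They are finite dimensional, however, and they too pass through a parabolic chain rule and the dual of a second order problem. Closest to this paper is [10, Remark 5.3], which notes that under metric regularity the duality step becomes simpler and needs no Lipschitz assumption.

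Our proof rests on two observations. The first is that no second order object has to be dualized. The Hahn–Banach theorem, applied to the *first* derivative of $g$, closes a chain of inequalities in which the parabolic formula is a middle term, and both of Cominetti's formulas follow at once. The second is that a single convex combination computes the parabolic derivative of $f$ directly. The first order chain rule is the same computation in the direction $0$. Thus we use no conjugate functions, minimax theorem, second order tangent sets or second qualification condition. We also prove the estimate of Robinson's type that we need, so that no result of [4] or [11] is assumed.

## 2. DEFINITIONS AND CLASSICAL TOOLS

Let $X$ and $Y$ be real reflexive Banach spaces with closed unit balls $B_X$ and $B_Y$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Throughout the paper $t>0$ and
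$$s:=t^2/2 .$$

A family $(\varphi_t)_{t>0}$ of extended real valued functions *$M$-converges* to $\varphi$ if, for every point $h$ and every sequence $t_n\downarrow0$,

- **(M1)** $\liminf\varphi_{t_n}(h_n)\ge\varphi(h)$ for all $h_n\rightharpoonup h$;
- **(M2)** $\limsup\varphi_{t_n}(h_n)\le\varphi(h)$ for some $h_n\to h$.

To check (M2) we use the upper epilimit
$$\overline{\operatorname{elim}}\,\varphi_t(h):=\lim_{\varepsilon\downarrow0}\ \limsup_{t\downarrow0}\ \inf_{\|h'-h\|\le\varepsilon}\varphi_t(h').$$
There always exist points $h_t\to h$ such that
$$\limsup_{t\downarrow0}\varphi_t(h_t)\le\overline{\operatorname{elim}}\,\varphi_t(h).\tag{1}$$
This is clear if the right side is $+\infty$. Otherwise take real numbers $r_m$ strictly decreasing to it. Choose $\tau_m\downarrow0$ so that for each $t\le\tau_m$ some point within $1/m$ of $h$ satisfies $\varphi_t<r_m$, and let $h_t$ be such a point when $\tau_{m+1}<t\le\tau_m$.

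The following notions are those of [4].

**Definition 2.1.** Let $f:Y\to\overline{\mathbb R}$ be finite at $y$.

(a) The function $f$ is *pseudo-differentiable* at $y$ if the quotients $[f(y+t\,\cdot)-f(y)]/t$ have an $M$-limit $f'_y$ with $f'_y(0)=0$. Its set of *pseudo-gradients* is then $\partial f(y):=\{h^*\in Y^*:h^*\le f'_y\}$.

(b) For $h^*\in\partial f(y)$, the *second order pseudo-derivative* $f''_{y,h^*}$ is the $M$-limit of
$$\Delta_t^{h^*}f(h):=\frac{f(y+th)-f(y)-t\langle h^*,h\rangle}{s},$$
provided this limit exists and vanishes at $0$.

(c) For $h$ with $f'_y(h)$ finite, the *parabolic pseudo-derivative* $d^2f(y;h,\cdot)$ is the $M$-limit, if it exists, of
$$k\mapsto\frac{f(y+th+sk)-f(y)-tf'_y(h)}{s}.$$

A function $p:X\to\mathbb R\cup\{+\infty\}$ is *sublinear* if it is subadditive and positively homogeneous, with $p(0)=0$. We need two standard forms of the Hahn–Banach theorem (see, for example, [14, Chapter 2]).

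**Theorem 2.2.** *Let $p$ be sublinear and let $S:=\{v^*\in X^*:v^*\le p\}$.*

(a) *If $S\ne\emptyset$, the lower semicontinuous hull of $p$ is $w\mapsto\sup_{v^*\in S}\langle v^*,w\rangle$.*

(b) *If $p\le L\|\cdot\|$ for some $L$, then $S\neq\emptyset$ and $p(w)=\max_{v^*\in S}\langle v^*,w\rangle$ for all $w$.*

## 3. THE REGULARITY CONDITION

For the rest of the paper, $F:Y\to X$ is of class $\mathcal C^2$, $g$ is a closed proper convex function on $X$ with domain $C$, and $f=g\circ F$. We fix $y$ with $x:=F(y)\in C$ and assume the regularity condition
$$0\in\operatorname{core}\,[\,C-F(y)-DF(y)Y\,].\tag{R}$$

We also assume that the convex subdifferential $\partial g(x)$ is nonempty. (Corollary 4.3 will show that this notation agrees with Definition 2.1.) This assumption follows from the one made in [4], that $g|_C$ is locally Lipschitz. Indeed, in that case $g(z)\ge g(x)-l\|z-x\|$ for some $l$ and all $z$ near $x$, hence for all $z$ by convexity. Separating the epigraph of $g$ from the open convex set $\{(z,r):r<g(x)-l\|z-x\|\}$ gives a subgradient.

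After translations we may suppose that
$$y=0,\qquad x=0,\qquad g(0)=0 .$$
Put $A:=DF(0)$ and $Q(h):=D^2F(0)hh$, so that
$$F(u)=Au+\tfrac12Q(u)+o(\|u\|^2).\tag{2}$$
Put also
$$\sigma(w):=\sup_{v^*\in\partial g(0)}\langle v^*,w\rangle .$$
The function $\sigma$ is sublinear and $\sigma\le g$. Its continuous linear minorants are therefore exactly the elements of $\partial g(0)$.

Let $K:=\{z\in B_X:g(z)\le1\}$. The convex set $K-AB_Y$ is weakly compact, hence closed. It is absorbing by (R), because for $z\in C$ and $k\in Y$ we have $\lambda z\in K$ and $\lambda k\in B_Y$ for all small $\lambda>0$. By Baire's theorem, a closed convex absorbing set is a neighborhood of $0$. Thus there is $\delta>0$ with
$$\delta B_X\subset K-AB_Y.\tag{3}$$

We draw two consequences from (3). The first is a form of Robinson's theorem [11] for the epigraph of $g$. Its proof is the classical Lyusternik–Graves iteration; compare [5, 15].

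**Lemma 3.1.** *Let $c:=4/\delta$. For all $u\in Y$ and $z\in C$ close enough to $0$, there is $\bar u\in Y$ such that*
$$\|\bar u-u\|\le c\|F(u)-z\|,\qquad f(\bar u)\le g(z)+c\|F(u)-z\| .$$

*Proof.* Choose $0<r\le\min\{1,\delta/4\}$ so that $g\ge-1$ on $rB_X$ and $\|DF(\cdot)-A\|\le\delta/4$ on $rB_Y$. Let $\alpha_j:=2^{-j}\|F(u)-z\|/\delta$. Starting from $(u_0,z_0)=(u,z)$, we construct $(u_j,z_j)\in Y\times C$ with
$$\max\{\|u_j\|,\|z_j\|\}\le r-4\alpha_j,\qquad\|F(u_j)-z_j\|\le\delta\alpha_j.\tag{4}$$
These inequalities hold for $j=0$ if $u$ and $z$ are close to $0$.

Given $(u_j,z_j)$, use (3) to write $F(u_j)-z_j=\alpha_j(d-Ak)$ with $d\in K$ and $k\in B_Y$. Set
$$u_{j+1}:=u_j+\alpha_jk,\qquad z_{j+1}:=(1-\alpha_j)z_j+\alpha_jd .$$
Each of $\|u_{j+1}-u_j\|$, $\|z_{j+1}-z_j\|$ and $g(z_{j+1})-g(z_j)$ is at most $2\alpha_j$, the last by convexity. This gives the first inequality of (4) for $j+1$. For the second, write
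$$F(u_{j+1})-z_{j+1}=[F(u_{j+1})-F(u_j)-\alpha_jAk]+\alpha_jz_j .$$
By the mean value inequality and the choice of $r$, each of the two terms has norm at most $\delta\alpha_j/4$.

Since $\sum_j2\alpha_j=c\|F(u)-z\|$, the points $u_j$ converge to some $\bar u$ satisfying the first estimate. By (4), $z_j\to F(\bar u)$. The second estimate follows from the lower semicontinuity of $g$. $\square$

The second consequence is the only duality formula we need, and it involves only first order data. For $h^*\in Y^*$ let
$$\Lambda(h^*):=\{v^*\in\partial g(0):A^*v^*=h^*\}.$$

**Lemma 3.2.** *If $h^*\le\sigma\circ A$, then $\Lambda(h^*)\ne\emptyset$, and for every $w\in X$*
$$\inf_{k\in Y}\{\sigma(w+Ak)-\langle h^*,k\rangle\}=\max_{v^*\in\Lambda(h^*)}\langle v^*,w\rangle .$$

*Proof.* Call the left side $p(w)$. The function $p$ is positively homogeneous, and $p(0)=0$ by hypothesis. From (3) and $\sigma\le g$ we get $p\le1+\|h^*\|$ on $\delta B_X$, so $p\le L\|\cdot\|$ for some $L$. Moreover $p$ is subadditive, and $0\le p(w)+p(-w)$ shows that it is finite.

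By Theorem 2.2(b), it remains to identify the continuous linear minorants of $p$. Substituting $z=w+Ak$, we see that $v^*\le p$ means
$$\langle v^*,z\rangle+\langle h^*-A^*v^*,k\rangle\le\sigma(z)\qquad\text{for all }z\in X,\ k\in Y.$$
This holds exactly when $v^*\in\Lambda(h^*)$. $\square$

## 4. THE CHAIN RULES

For $v\in X$ let
$$\partial g(0)_v:=\{v^*\in\partial g(0):\langle v^*,v\rangle=\sigma(v)\}.$$
We call $v$ *admissible* if this set is nonempty and there is a real number $\theta(v)$ such that
$$g(tv)=t\sigma(v)+s\,\theta(v)+o(s),\tag{5}$$
$$\liminf\Delta_{t_n}^{v^*}g(v_n)\ge\theta(v)\quad\text{whenever } v^*\in\partial g(0)_v,\ t_n\downarrow0,\ v_n\rightharpoonup v.\tag{6}$$
The direction $0$ is always admissible, with $\theta(0)=0$, because the quotients in (6) are nonnegative.

We start with the usual lower estimate, obtained as in [4, 12].

**Lemma 4.1.** *Let $v=Ah$ be admissible and let $v^*\in\partial g(0)_v$. If $t_n\downarrow0$, $h_n\rightharpoonup h$ and $Q(h_n)\rightharpoonup Q(h)$, then*
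$$\liminf\Delta_{t_n}^{A^*v^*}f(h_n)\ge\theta(v)+\langle v^*,Q(h)\rangle .$$

*Proof.* The sequence $(h_n)$ is bounded, so (2) gives
$$v_n:=F(t_nh_n)/t_n=Ah_n+\tfrac12t_nQ(h_n)+o(t_n).$$
In particular $v_n\rightharpoonup v$. Since $f(t_nh_n)=g(t_nv_n)$, we have
$$\Delta_{t_n}^{A^*v^*}f(h_n)=\Delta_{t_n}^{v^*}g(v_n)+\langle v^*,Q(h_n)\rangle+o(1),$$
and (6) applies. $\square$

The next result yields both the first order and the parabolic derivative of $f$.

**Proposition 4.2.** *Let $v=Ah$ be admissible. Then the functions*
$$P_t(k):=\frac{f(th+sk)-t\sigma(v)}{s}$$
*$M$-converge to*
$$\Phi(k):=\theta(v)+\sup_{v^*\in\partial g(0)_v}\langle v^*,Ak+Q(h)\rangle,$$
*and $\overline{\operatorname{elim}}\,P_t\le\Phi$.*

*Proof.* For each $v^*\in\partial g(0)_v$ we have the identity
$$P_t(k)=\Delta_t^{A^*v^*}f(h+\tfrac12tk)+\langle A^*v^*,k\rangle.\tag{7}$$
If $k_n\rightharpoonup k$ and $t_n\downarrow0$, then $h_n:=h+\frac12t_nk_n\to h$ strongly, so $Q(h_n)\to Q(h)$. Applying Lemma 4.1 and taking the supremum over $v^*$ gives (M1).

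By (1), it remains to prove $\overline{\operatorname{elim}}\,P_t(k)\le\Phi(k)$, and we may suppose $\Phi(k)<\infty$. Put $w:=Ak+Q(h)$ and $a:=\sigma(v)$. Consider
$$p(w'):=\inf\{\lambda g(z)+\mu a:\ \lambda>0,\ z\in C,\ \mu\in\mathbb R,\ \lambda z+\mu v=w'\}.$$
Every element of $\partial g(0)_v$ is a minorant of $p$. Conversely, if $v^*\le p$, then taking $\mu=0$ gives $v^*\in\partial g(0)$, and taking $z=0$ gives $\langle v^*,v\rangle=a$. So the continuous linear minorants of $p$ form the nonempty set $\partial g(0)_v$. In particular $p>-\infty$ and $p(0)=0$, and $p$ is sublinear because $g$ is convex.

By Theorem 2.2(a), the lower semicontinuous hull of $p$ takes the value $\Phi(k)-\theta(v)$ at $w$. Given $\varepsilon>0$, we can therefore fix $\lambda>0$, $z\in C$ and $\mu\in\mathbb R$ with
$$\|\lambda z+\mu v-w\|<\varepsilon,\qquad\theta(v)+\lambda g(z)+\mu a<\Phi(k)+\varepsilon.\tag{8}$$

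For $t$ so small that $\lambda s<1$ and $t+\mu s>0$, form the convex combination
$$z_t:=(1-\lambda s)(t+\mu s)v+\lambda s\,z.\tag{9}$$
Using (2), the convexity of $g$, and (5) with $t+\mu s$ in place of $t$, we obtain
$$\begin{aligned}
F(th+sk)&=tv+sw+o(s),\\
z_t&=tv+s(\lambda z+\mu v)+o(s),\\
g(z_t)&\le ta+s\,[\theta(v)+\lambda g(z)+\mu a]+o(s).
\end{aligned}$$
By (8), for all small $t$,
$$\|F(th+sk)-z_t\|\le\varepsilon s,\qquad g(z_t)\le ta+s\,[\Phi(k)+\varepsilon].$$
Apply Lemma 3.1 to the pair $(th+sk,z_t)$, and write the resulting point as $\bar u=th+sk'$. Then
$$\|k'-k\|\le c\varepsilon,\qquad P_t(k')\le\Phi(k)+(1+c)\varepsilon .$$
Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ completes the proof. $\square$

**Corollary 4.3.** *The functions $g$ and $f$ are pseudo-differentiable at $0$. The pseudo-gradients of $g$ at $0$ are its subgradients, and*
$$g'_0=\sigma,\qquad f'_0=\sigma\circ A,\qquad\partial f(0)=A^*\partial g(0).$$
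*If $Ah$ is admissible, then $d^2f(0;h,\cdot)$ exists and equals $\Phi$.*

*Proof.* For $h=0$, Proposition 4.2 says that $f(s\,\cdot)/s$ $M$-converges to $\sigma\circ A$. Hence $f'_0=\sigma\circ A$. The assertions about $g$ are the case where $F$ is the identity of $X$, for which (R) is trivial. The inclusion $A^*\partial g(0)\subset\partial f(0)$ is immediate, and Lemma 3.2 gives the reverse one. Finally, since $\sigma(Ah)=f'_0(h)$, the functions $P_t$ are the quotients of Definition 2.1(c). $\square$

We can now prove [4, Theorem 4.4]. We state it with all its hypotheses and without the normalization of Section 3.

**Theorem 4.4.** *Let $X,Y$ be reflexive Banach spaces, $F:Y\to X$ a $\mathcal C^2$ mapping, $g$ a closed proper convex function on $X$ with domain $C$, and $f=g\circ F$. Let $x=F(y)\in C$, and suppose that:*

(i) *$\partial g(x)\ne\emptyset$, as is the case when $g|_C$ is locally Lipschitz;*

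(ii) *condition* (R) *holds;*

(iii) *for all $v\in DF(y)Y$ and all $v^*\in\partial g(x)$ with $\langle v^*,v\rangle=g'_x(v)$, the derivative $g''_{x,v^*}$ exists and*
$$g''_{x,v^*}(v)=\lim_{t\downarrow0}\frac{g(x+tv)-g(x)-t\langle v^*,v\rangle}{t^2/2}<+\infty;$$

(iv) *the mapping $h\mapsto D^2F(y)hh$ is sequentially continuous for the weak topologies.*

*Then $f''_{y,h^*}$ exists for every $h^*\in\partial f(y)$. It equals $+\infty$ outside the normal cone $N_{\partial f(y)}(h^*)$. For $h$ in this cone, $d^2f(y;h,\cdot)$ exists and*
$$\begin{aligned}
f''_{y,h^*}(h)&=\inf_{k\in Y}\{d^2f(y;h,k)-\langle h^*,k\rangle\}\\
&=\max_{v^*\in\Lambda(h^*)}\{g''_{x,v^*}(DF(y)h)+\langle v^*,D^2F(y)hh\rangle\},
\end{aligned}$$
*where $\Lambda(h^*)=\{v^*\in\partial g(x):DF(y)^*v^*=h^*\}$.*

*Proof.* Normalize as in Section 3, fix $h^*\in\partial f(0)$ and $h\in Y$, and put $v:=Ah$. By Corollary 4.3, $f'_0=\sigma\circ A$ is the support function of $\partial f(0)$. Thus $\langle h^*,h\rangle\le\sigma(v)$, with equality exactly when $h\in N_{\partial f(0)}(h^*)$.

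Suppose first that $\langle h^*,h\rangle<\sigma(v)$. For $t_n\downarrow0$ and $h_n\rightharpoonup h$, we have
$$\liminf\tfrac12t_n\,\Delta_{t_n}^{h^*}f(h_n)\ge f'_0(h)-\langle h^*,h\rangle>0 .$$
Hence (M1) and (M2) hold at $h$ with the value $+\infty$.

Suppose now that $\langle h^*,h\rangle=\sigma(v)$. Then $\emptyset\ne\Lambda(h^*)\subset\partial g(0)_v$. For $v^*\in\partial g(0)_v$, the quotient in (iii) equals $[g(tv)-t\sigma(v)]/s$, which is nonnegative and independent of $v^*$. Call its finite limit $\theta(v)$. Then (5) holds, and $g''_{0,v^*}(v)=\theta(v)$ for all $v^*\in\partial g(0)_v$, which gives (6). So $v$ is admissible, and $d^2f(0;h,\cdot)=\Phi$.

Let
$$m:=\theta(v)+\max_{v^*\in\Lambda(h^*)}\langle v^*,Q(h)\rangle .$$
The maximum is attained by Lemma 3.2, and $m$ is the last expression in the statement. By (iv) and Lemma 4.1, the quotients $\Delta_t^{h^*}f$ satisfy (M1) at $h$ with the value $m$. We claim that
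$$\begin{aligned}
m&\le\overline{\operatorname{elim}}\,\Delta_t^{h^*}f(h)\\
&\le\inf_{k}\{\Phi(k)-\langle h^*,k\rangle\}\\
&\le\theta(v)+\inf_{k}\{\sigma(Q(h)+Ak)-\langle h^*,k\rangle\}=m .
\end{aligned}\tag{10}$$
The first inequality follows from (M1) and (1). For the second, fix $k$. Proposition 4.2 and (1) give $k_t\to k$ with $\limsup P_t(k_t)\le\Phi(k)$. Then $h+\frac12tk_t\to h$, and (7), with any $v^*\in\Lambda(h^*)$, gives
$$\limsup_{t\downarrow0}\Delta_t^{h^*}f(h+\tfrac12tk_t)\le\Phi(k)-\langle h^*,k\rangle .$$
The third inequality holds because $\partial g(0)_v\subset\partial g(0)$. The final equality is Lemma 3.2.

All the terms in (10) are therefore equal. This proves (M2), by (1), together with both formulas. For $h=0$ we have $m=0$, as Definition 2.1(b) requires. $\square$

*Remark.* The combination (9) has a known source. Convex combinations of this kind show that a second order tangent set to a convex set is stable under the addition of tangent directions; see [3] and [2, §3.2]. A variant appears at the end of the proof of [4, Theorem 4.4], where it verifies the qualification condition for Fenchel duality, and the corresponding inclusion for the epigraph is used in [10, Remark 5.3]. Here we keep track of the value of $g$ along the combination. This gives the sharp upper estimate directly, and so replaces the computation by conjugates.

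*Remark.* Hypothesis (i) is strictly weaker than the Lipschitz assumption, even in the presence of (iii). Let $g$ be closed, proper and sublinear, and let $x=0$, as in [4, Example 1]. Then $\partial g(0)\neq\emptyset$. For $v^*\in\partial g(0)$, the function $g-v^*$ is nonnegative and weakly lower semicontinuous. Hence $\Delta_t^{v^*}g=(2/t)(g-v^*)$ converges, both pointwise and in Mosco's sense, to the indicator function of $\{g=v^*\}$. So (i) and (iii) hold. An example on $\mathbb R^2$ is given by $g(\xi,\zeta)=\xi^2/\zeta$ for $\zeta>0$, $g(0,0)=0$, and $g=+\infty$ elsewhere. Since $g(\xi,\xi^2)=1$ for $\xi\ne0$, its restriction to its domain is not even continuous at the origin.
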